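\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{One Threshold Suffices: A Short Proof of the\\ Sandwich Bound for Conformal Information Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shrinkage of conformal prediction sets is a convenient way to measure the value of a new feature. \citet{zhang2026} justify this practice with a sandwich bound, which places the expected shrinkage between two generalized mutual informations, up to calibration and model error. We give a short proof of their theorem, with the same hypotheses and error terms. The original proof compares entropies at two different thresholds. We score both predictors at one threshold, where set-size reduction equals information plus a calibration term plus a difference of two non-negative regrets. Each side of the sandwich follows by dropping one regret, so the proof also gives the exact gap on each side. The same reasoning proves the bound for Adaptive Prediction Sets and the data processing inequalities for both scores.
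\end{abstract}

\section{Introduction}

Conformal prediction turns a fitted classifier into a set of candidate labels that contains the truth with a prescribed probability \citep{vovk2005}. When a new feature makes these sets smaller at the same coverage level, it is natural to say that the feature carries information about the label.

\citet{zhang2026} make this reading precise. They define a conformal mutual information $I_\lambda$ for each probability threshold $\lambda$, and their main result (their Theorem~2) bounds set-size reduction from both sides in terms of $I_\lambda$. Two thresholds appear, since the predictors with and without the new feature are calibrated separately. Their proof forms a difference of entropies at these two thresholds, bounds it by controlling how entropy changes with the threshold, and then converts back to set sizes.

In this work, we show that entropies at different thresholds never need to be compared. A prediction set can be scored at any threshold, whichever one was used to build it. We use this freedom to (i) prove the sandwich bound from one subtraction and the optimality of thresholding; (ii) identify the gap and the equality case on each side; and (iii) recover the bound for Adaptive Prediction Sets (APS) and both data processing inequalities, which are Theorems~3--5 of \citet{zhang2026}. The proofs use only the definitions and conditional expectation.

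\section{Preliminaries}

We adopt the setting and definitions of \citet{zhang2026}, with lighter notation. The label $Y$ takes values in $\mathcal{Y}=\{1,\dots,K\}$. For a feature $W$, we write $p(\cdot\mid W)$ for the law of $Y$ given $W$ and $q(\cdot\mid W)$ for a fixed model of it. All prediction rules are measurable.

\textbf{Conformal entropy and information.} For $\lambda\in(0,1]$, the loss and risk of a random set $\Gamma\subseteq\mathcal{Y}$ are
\[
\ell_\lambda(Y,\Gamma)=|\Gamma|+\mathbf{1}(Y\notin\Gamma)/\lambda,
\qquad
R_\lambda(\Gamma)=\E[\ell_\lambda(Y,\Gamma)].
\]
The conformal entropy and mutual information are
\[
H_\lambda(Y\mid W)=\E\Bigl[\min_{\Gamma\subseteq\mathcal{Y}}\E[\ell_\lambda(Y,\Gamma)\mid W]\Bigr],
\qquad
I_\lambda(X;Y\mid Z)=H_\lambda(Y\mid Z)-H_\lambda(Y\mid X,Z).
\]
With $\Gamma^*_\lambda(W;q)=\{y:q(y\mid W)\ge\lambda\}$, model error is measured by the divergence
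\[
D_\lambda\bigl(p(\cdot\mid W)\,\|\,q(\cdot\mid W)\bigr)
=R_\lambda\bigl(\Gamma^*_\lambda(W;q)\bigr)-R_\lambda\bigl(\Gamma^*_\lambda(W;p)\bigr).
\]

\textbf{Conformal prediction.} Given a score $s$ and a level $1-\alpha$, split conformal prediction outputs $\{y:s(W,y)\le\hat\tau\}$. Here $\hat\tau$ is the $\lceil(n+1)(1-\alpha)\rceil$-th smallest of $n$ calibration scores, or $\infty$ if this index exceeds $n$. The \emph{probability score} is $s(W,y)=-q(y\mid W)$ \citep{sadinle2019}. For the \emph{APS score} \citep{romano2020}, sort the predicted probabilities as $q_1\ge\dots\ge q_K$, breaking ties at random. The label of rank $j$ then has score $q_1+\dots+q_{j-1}+Uq_j$, with $U$ an independent uniform variable on $[0,1]$.

\textbf{Set-size reduction.} Let $X^{(1)}=Z$ be the base features and $X^{(2)}=(X,Z)$ the augmented features. Write $\hat\tau^{(i)}$ and $C^{(i)}$ for the calibrated threshold and the conformal set based on $X^{(i)}$. The quantity of interest is
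\[
\Delta_\alpha=\E|C^{(1)}|-\E|C^{(2)}|.
\]
The calibration data and $\alpha$ are arbitrary and held fixed throughout. Expectations are over the test point and any randomization of the sets.

\section{Set-Size Reduction at a Common Threshold}

We treat the sandwich bound for the probability score first, followed by data processing and the APS score. Appendix~\ref{app:proofs} contains the complete proofs.

\subsection{Sandwich bound for the probability score}

The only inequality we need is the classical fact that thresholding the true probabilities is optimal. It holds because each label costs $1$ if it is included and $p(y\mid W)/\lambda$ if it is left out.

\begin{proposition}[Optimality of thresholding]\label{prop:opt}
Let $\lambda\in(0,1]$. Every set $\Gamma$ that is a function of $W$ satisfies $R_\lambda(\Gamma)\ge H_\lambda(Y\mid W)$, with equality for $\Gamma=\Gamma^*_\lambda(W;p)$.
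\end{proposition}

The divergence measures the excess risk of a conformal set at its own threshold. We measure it at every threshold, leaving the set unchanged.

\begin{definition}[Regret]
The regret of $C^{(i)}$ at $\lambda\in(0,1]$ is $r^{(i)}(\lambda)=R_\lambda(C^{(i)})-H_\lambda(Y\mid X^{(i)})$.
\end{definition}

\begin{theorem}[Sandwich bound; Theorem~2 of \citealp{zhang2026}]\label{thm:main}
Under the probability score, suppose that $\lambda^{(i)}=-\hat\tau^{(i)}>0$ for $i\in\{1,2\}$. Put
\[
I^{(i)}=I_{\lambda^{(i)}}(X;Y\mid Z),\qquad
D^{(i)}=D_{\lambda^{(i)}}\bigl(p(\cdot\mid X^{(i)})\,\|\,q(\cdot\mid X^{(i)})\bigr),\qquad
\varepsilon^{(i)}=\Prob(Y\notin C^{(i)}),
\]
and $\varepsilon^\Delta=\varepsilon^{(2)}-\varepsilon^{(1)}$. Then
\begin{equation}\label{eq:sandwich}
I^{(2)}-D^{(2)}+\varepsilon^\Delta/\lambda^{(2)}
\;\le\;\Delta_\alpha\;\le\;
I^{(1)}+D^{(1)}+\varepsilon^\Delta/\lambda^{(1)}.
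\end{equation}
\end{theorem}

Both inequalities come from the identity
\begin{equation}\label{eq:identity}
\Delta_\alpha=I_\lambda(X;Y\mid Z)+\varepsilon^\Delta/\lambda+r^{(1)}(\lambda)-r^{(2)}(\lambda),
\qquad\lambda\in(0,1].
\end{equation}
At $\lambda=\lambda^{(i)}$, the $i$-th regret is $D^{(i)}$ and we drop the other one. Keeping it shows how much each bound loses. Below, $\triangle$ denotes symmetric difference.

\begin{corollary}[Exact gaps]\label{cor:gap}
In Equation~\ref{eq:sandwich}, $\Delta_\alpha$ exceeds the lower bound by $r^{(1)}(\lambda^{(2)})$ and falls short of the upper bound by $r^{(2)}(\lambda^{(1)})$. These gaps are given by
\begin{equation}\label{eq:gap}
r^{(i)}(\lambda)=\E\Biggl[\,\sum_{y\in C^{(i)}\triangle\,\Gamma^*_\lambda(X^{(i)};p)}\Bigl|1-\frac{p(y\mid X^{(i)})}{\lambda}\Bigr|\Biggr].
\end{equation}
\end{corollary}

Thus the lower bound is attained precisely when $C^{(1)}$ is optimal at $\lambda^{(2)}$ among rules based on $Z$. The upper bound is attained precisely when $C^{(2)}$ is optimal at $\lambda^{(1)}$ among rules based on $(X,Z)$. If $q=p$, only labels whose probabilities lie between the two thresholds contribute to either gap.

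\subsection{Data processing inequality}

Let $\tilde X$ be a degraded feature, meaning that $Y\to(X,Z)\to(\tilde X,Z)$ is a Markov chain. Let $\tilde C$ be the conformal set based on $(\tilde X,Z)$, and put $\tilde\Delta_\alpha=\E|C^{(1)}|-\E|\tilde C|$.

\begin{theorem}[Data processing; Theorem~3 of \citealp{zhang2026}]\label{thm:dpi}
Under the probability score, suppose that $\lambda^{(2)}>0$, and put $\tilde\varepsilon=\Prob(Y\notin\tilde C)$. Then
\[
\tilde\Delta_\alpha\le\Delta_\alpha+D^{(2)}+(\tilde\varepsilon-\varepsilon^{(2)})/\lambda^{(2)}.
\]
\end{theorem}

This is Proposition~\ref{prop:opt} for an observer who sees both $X^{(2)}$ and $\tilde X$. Such an observer could output $\tilde C$, but does best by ignoring $\tilde X$.

\subsection{Extension to the APS score}

The APS score cuts the predicted probabilities at a level that depends on the input. When $\hat\tau^{(i)}<1$, this level is $\Lambda^{(i)}=q_j$, where $q_1\ge\dots\ge q_K$ are the sorted values of $q(\cdot\mid X^{(i)})$ and $j$ is the first index with $q_1+\dots+q_j>\hat\tau^{(i)}$. In particular, $\Lambda^{(i)}$ is a function of $X^{(i)}$.

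From here on, a single uniform variable $U$, independent of all features and the label, encodes all randomization of the sets, including tie-breaking. Let $\Lambda\in(0,1]$ be a function of the features, and write $R_\Lambda(\Gamma)=\E[\ell_\Lambda(Y,\Gamma)]$. \citet{zhang2026} define
\[
H_\Lambda(Y\mid W)=\E\Bigl[\inf_{\Gamma:[0,1]\to2^{\mathcal{Y}}}\E[\ell_\Lambda(Y,\Gamma(U))\mid W]\Bigr],
\qquad
I_\Lambda(X;Y\mid Z)=H_\Lambda(Y\mid Z)-H_\Lambda(Y\mid X,Z).
\]
When $\Lambda$ is a function of $W$, let $\Gamma^*_\Lambda(W,U;p)$ be any rule that lies between $\{y:p(y\mid W)>\Lambda\}$ and $\{y:p(y\mid W)\ge\Lambda\}$. Their divergence for the APS set is
\begin{equation}\label{eq:apsdiv}
D^{(i)}=R_{\Lambda^{(i)}}(C^{(i)})-R_{\Lambda^{(i)}}\bigl(\Gamma^*_{\Lambda^{(i)}}(X^{(i)},U;p)\bigr).
\end{equation}

\begin{proposition}[Optimality at a random threshold]\label{prop:optaps}
Suppose that $1/\Lambda$ is bounded. Every set $\Gamma$ that is a function of $(W,U)$ satisfies $R_\Lambda(\Gamma)\ge H_\Lambda(Y\mid W)$. If $\Lambda$ is a function of $W$, equality holds for $\Gamma=\Gamma^*_\Lambda(W,U;p)$.
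\end{proposition}

The inequality does not require $\Lambda$ to be a function of $W$. This lets us score $C^{(1)}$, which sees only $Z$, at the threshold $\Lambda^{(2)}$.

\begin{theorem}[APS bounds; Theorems~4 and~5 of \citealp{zhang2026}]\label{thm:aps}
Under the APS score, let $D^{(i)}$ be as in Equation~\ref{eq:apsdiv}. Put $I^{(i)}=I_{\Lambda^{(i)}}(X;Y\mid Z)$, $\varepsilon^{(i)}=\Prob(Y\notin C^{(i)}\mid X^{(2)})$, $\varepsilon^\Delta=\varepsilon^{(2)}-\varepsilon^{(1)}$, and $\tilde\varepsilon=\Prob(Y\notin\tilde C\mid X^{(2)})$. If $\hat\tau^{(1)},\hat\tau^{(2)}<1$, then
\begin{equation}\label{eq:apssandwich}
I^{(2)}-D^{(2)}+\E[\varepsilon^\Delta/\Lambda^{(2)}]
\;\le\;\Delta_\alpha\;\le\;
I^{(1)}+D^{(1)}+\E[\varepsilon^\Delta/\Lambda^{(1)}].
\end{equation}
If $\hat\tau^{(2)}<1$, then
\begin{equation}\label{eq:apsdpi}
\tilde\Delta_\alpha\le\Delta_\alpha+D^{(2)}+\E[(\tilde\varepsilon-\varepsilon^{(2)})/\Lambda^{(2)}].
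\end{equation}
In each case every term is finite.
\end{theorem}

As before, the two gaps in Equation~\ref{eq:apssandwich} are the regrets of each set at the other's threshold.

\section{Related Work}

Measuring information by a drop in Bayes risk goes back to \citet{degroot1962}. Proposition~\ref{prop:opt} is the Lagrangian form of the Neyman--Pearson lemma and is standard in set-valued classification \citep{denis2017,sadinle2019,chzhen2021}. It and its random-threshold version correspond to Propositions~2 and~3 of \citet{zhang2026}. Equation~\ref{eq:gap} is a penalized form of the excess-risk formula of \citet{denis2017}. Comparing solutions through their Lagrangian values at a shared multiplier is also classical \citep{everett1963}. We claim none of these ideas as new.

\citet{correia2024} connect conformal prediction to information theory by a different route, bounding conditional entropy in terms of set size through list decoding.

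The closest work is \citet{zhang2026}, which contains the only earlier proof of Theorem~\ref{thm:main} that we know. After establishing the optimality of thresholding, they introduce
\[
\rho=H_{\lambda^{(1)}}(Y\mid X^{(1)})-H_{\lambda^{(2)}}(Y\mid X^{(2)}).
\]
Their Lemma~3 bounds $\rho$ on each side by inserting an intermediate entropy and estimating its change between the two thresholds. Each estimate produces a divergence and a multiple of $1/\lambda^{(1)}-1/\lambda^{(2)}$. A further identity converts $\rho$ into $\Delta_\alpha$, at which point that divergence and one of the reciprocals cancel. The sequence is then repeated for APS, through their Lemma~8. Our proof removes $\rho$, both lemmas, and the conversions, and it needs no new estimate in their place.

Their data processing proof does score two predictors at one threshold, and with $\tilde X$ constant one of its intermediate inequalities gives the lower half of Equation~\ref{eq:sandwich}. Our contribution is to keep this comparison as an identity in a free threshold, so that it gives both halves and their gaps together.

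\section{Discussion}

The sandwich bound is Equation~\ref{eq:identity} read at two values of $\lambda$. This explains why each side carries the model error of just one predictor: the regret of the other has the favorable sign. It also shows that the bound does not depend on how the thresholds are chosen. The role of conformal calibration is to make the two marginal miscoverage rates close.

\textbf{Limitations.} The bounds themselves are due to \citet{zhang2026}. We do not simplify their integral representation of Shannon information, or the concentration arguments by which they pass to a random calibration set. Neither is needed for the sandwich bound. Like the divergences, the gaps in Corollary~\ref{cor:gap} depend on the unknown distribution $p$.

\begin{thebibliography}{9}

\bibitem[Chzhen et~al.(2021)]{chzhen2021}
E.~Chzhen, C.~Denis, M.~Hebiri, and T.~Lorieul.
Set-valued classification -- overview via a unified framework.
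arXiv:2102.12318, 2021.

\bibitem[Correia et~al.(2024)]{correia2024}
A.~H.~C. Correia, F.~V. Massoli, C.~Louizos, and A.~Behboodi.
An information theoretic perspective on conformal prediction.
\emph{Advances in Neural Information Processing Systems}, 37, 2024.

\bibitem[DeGroot(1962)]{degroot1962}
M.~H. DeGroot.
Uncertainty, information, and sequential experiments.
\emph{The Annals of Mathematical Statistics}, 33, 1962.

\bibitem[Denis and Hebiri(2017)]{denis2017}
C.~Denis and M.~Hebiri.
Confidence sets with expected sizes for multiclass classification.
\emph{Journal of Machine Learning Research}, 18, 2017. arXiv:1608.08783.

\bibitem[Everett(1963)]{everett1963}
H.~Everett III.
Generalized Lagrange multiplier method for solving problems of optimum allocation of resources.
\emph{Operations Research}, 11, 1963.

\bibitem[Romano et~al.(2020)]{romano2020}
Y.~Romano, M.~Sesia, and E.~J. Cand\`es.
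Classification with valid and adaptive coverage.
\emph{Advances in Neural Information Processing Systems}, 33, 2020.

\bibitem[Sadinle et~al.(2019)]{sadinle2019}
M.~Sadinle, J.~Lei, and L.~Wasserman.
Least ambiguous set-valued classifiers with bounded error levels.
\emph{Journal of the American Statistical Association}, 114, 2019.

\bibitem[Vovk et~al.(2005)]{vovk2005}
V.~Vovk, A.~Gammerman, and G.~Shafer.
\emph{Algorithmic Learning in a Random World}.
Springer, 2005.

\bibitem[Zhang and Bates(2026)]{zhang2026}
K.~Zhang and S.~Bates.
Conformal prediction sets quantify information gain: A theoretical perspective.
arXiv:2610.08785, 2026.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

Sections~\ref{app:opt} and~\ref{app:main} are the entire proof of the main theorem. The remaining sections prove the companion results.

\subsection{Probability score}

\subsubsection{Proposition~\ref{prop:opt}: Optimality of thresholding}\label{app:opt}

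If $\Gamma$ is a function of $W$, then
\begin{equation}\label{eq:label}
\E[\ell_\lambda(Y,\Gamma)\mid W]=\sum_{y\in\Gamma}1+\sum_{y\notin\Gamma}\frac{p(y\mid W)}{\lambda}.
\end{equation}
The set $\Gamma^*_\lambda(W;p)$ takes the cheaper option for every label, so it attains the minimum in the definition of $H_\lambda(Y\mid W)$. Taking expectations gives both claims. \qed

\subsubsection{Theorem~\ref{thm:main}: Sandwich bound}\label{app:main}

For every $\lambda\in(0,1]$, the definition of regret reads
\[
r^{(i)}(\lambda)=\E|C^{(i)}|+\varepsilon^{(i)}/\lambda-H_\lambda(Y\mid X^{(i)}).
\]
Subtracting the case $i=2$ from the case $i=1$ gives Equation~\ref{eq:identity}, in the form
\[
\Delta_\alpha-I_\lambda(X;Y\mid Z)-\varepsilon^\Delta/\lambda=r^{(1)}(\lambda)-r^{(2)}(\lambda).
\]
Both regrets are non-negative by Proposition~\ref{prop:opt}. Since $C^{(i)}=\Gamma^*_{\lambda^{(i)}}(X^{(i)};q)$, its equality case gives $r^{(i)}(\lambda^{(i)})=D^{(i)}$. The right-hand side is therefore at most $D^{(1)}$ at $\lambda=\lambda^{(1)}$ and at least $-D^{(2)}$ at $\lambda=\lambda^{(2)}$. \qed

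\subsubsection{Corollary~\ref{cor:gap}: Exact gaps}

The terms dropped above are $r^{(2)}(\lambda^{(1)})$ for the upper bound and $r^{(1)}(\lambda^{(2)})$ for the lower bound. In Equation~\ref{eq:label}, each label on which $\Gamma$ disagrees with $\Gamma^*_\lambda(W;p)$ pays the larger of its two costs in place of the smaller. The excess is $|1-p(y\mid W)/\lambda|$. Summing over these labels and taking expectations gives Equation~\ref{eq:gap}. \qed

\subsubsection{Theorem~\ref{thm:dpi}: Data processing}

Take $W=(X^{(2)},\tilde X)$ and $\lambda=\lambda^{(2)}$. The Markov property says that $p(\cdot\mid W)=p(\cdot\mid X^{(2)})$. Since $\tilde C$ is a function of $W$, Proposition~\ref{prop:opt} gives
\[
\E|\tilde C|+\tilde\varepsilon/\lambda
\;\ge\;R_\lambda\bigl(\Gamma^*_\lambda(X^{(2)};p)\bigr)
=\E|C^{(2)}|+\varepsilon^{(2)}/\lambda-D^{(2)}.
\]
Now use $\tilde\Delta_\alpha-\Delta_\alpha=\E|C^{(2)}|-\E|\tilde C|$. \qed

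\subsection{APS score}

\subsubsection{Proposition~\ref{prop:optaps}: Optimality at a random threshold}

The cost of leaving out $y$ is now $t_y=\E[\mathbf{1}(Y=y)/\Lambda\mid W]$. Since $U$ is independent of $(W,Y,\Lambda)$, any set $\Gamma$ that is a function of $(W,U)$ satisfies
\[
\E[\ell_\Lambda(Y,\Gamma)\mid W,U]=\sum_{y\in\Gamma}1+\sum_{y\notin\Gamma}t_y\;\ge\;\sum_{y}\min\{1,t_y\}.
\]
The set $\{y:t_y\ge1\}$ attains this bound and does not depend on $U$. Hence $H_\Lambda(Y\mid W)=\E\sum_y\min\{1,t_y\}$, and the inequality follows by taking expectations. If $\Lambda$ is a function of $W$, then $t_y=p(y\mid W)/\Lambda$, so $\Gamma^*_\Lambda(W,U;p)$ pays $\min\{1,t_y\}$ for every label. \qed

\subsubsection{Theorem~\ref{thm:aps}: APS bounds}

\textit{Finiteness:} We repeat a counting argument of \citet[Lemma~7]{zhang2026}. APS scores are non-negative, so $\hat\tau^{(i)}\ge0$. When $\hat\tau^{(i)}<1$, the minimality of the index $j$ defining $\Lambda^{(i)}=q_j$ gives
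\[
0<1-\hat\tau^{(i)}\le q_j+\dots+q_K\le K\Lambda^{(i)}.
\]
Thus $1/\Lambda^{(i)}$ is bounded, and every term in the theorem is finite.

\textit{Sandwich bound:} Let $\Lambda$ be either $\Lambda^{(1)}$ or $\Lambda^{(2)}$. Both are functions of $X^{(2)}$, so conditioning on $X^{(2)}$ gives $R_\Lambda(C^{(i)})=\E|C^{(i)}|+\E[\varepsilon^{(i)}/\Lambda]$. Put $r^{(i)}(\Lambda)=R_\Lambda(C^{(i)})-H_\Lambda(Y\mid X^{(i)})$ and subtract:
\[
\Delta_\alpha-I_\Lambda(X;Y\mid Z)-\E[\varepsilon^\Delta/\Lambda]=r^{(1)}(\Lambda)-r^{(2)}(\Lambda).
\]
By Proposition~\ref{prop:optaps} and Equation~\ref{eq:apsdiv}, both regrets are non-negative and $r^{(i)}(\Lambda^{(i)})=D^{(i)}$. The right-hand side is therefore at most $D^{(1)}$ for $\Lambda=\Lambda^{(1)}$ and at least $-D^{(2)}$ for $\Lambda=\Lambda^{(2)}$. This is Equation~\ref{eq:apssandwich}.

\textit{Data processing:} Take $W=(X^{(2)},\tilde X)$ and $\Lambda=\Lambda^{(2)}$. Again $p(\cdot\mid W)=p(\cdot\mid X^{(2)})$, and $\tilde C$ is a function of $(W,U)$. Proposition~\ref{prop:optaps} gives
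\[
\E|\tilde C|+\E[\tilde\varepsilon/\Lambda]
\;\ge\;R_\Lambda\bigl(\Gamma^*_\Lambda(X^{(2)},U;p)\bigr)
=\E|C^{(2)}|+\E[\varepsilon^{(2)}/\Lambda]-D^{(2)},
\]
which rearranges to Equation~\ref{eq:apsdpi}. \qed

\end{document}
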